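\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\L{\mathbb{L}}
\def\Ph{\widehat{\P}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Nc{\mathcal{N}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\Hb{\mathbf{H}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\MFP{\mathrm{MFP}}

\begin{document}

\title{Simultaneous entropic planning\\ for mean field games with hidden types}
\author{Claude}
\date{Autonomous unpublished manuscript}
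\maketitle

\begin{abstract}
We study the path-dependent mean field planning problem for a population with finitely many types, which the planner cannot observe. One reward is offered to everybody, and in some equilibrium each type must reach its own target distribution exactly. The agents start from a common distribution with finite second moment. They control their drift, at a uniformly convex cost of quadratic growth whose leading part depends on the drift only. No monotonicity or potential structure is assumed. If the initial distribution is atomless and the leading costs are pairwise distinct, we prove that the problem is solvable if and only if the targets have finite entropy relative to a Gaussian measure and to each other. We also determine the minimum entropy up to constants. The distinctness condition is necessary for this characterization. For a finitely supported initial distribution, the necessary and sufficient condition becomes that no leading cost dominates a convex combination of the others. For purely quadratic costs and an atomless initial distribution, one reward steers a continuum of types, provided that the targets are comparable, light-tailed, and have more than two derivatives in the type.
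\end{abstract}

\section{Introduction}

The planning problem of P.-L. Lions \cite{Lions} asks for a terminal reward under which the equilibrium of a mean field game (MFG) carries a given initial distribution $\mu_0$ to a given target. For a population made of $n$ types, with targets $\mu=(\mu^1,\dots,\mu^n)$, it reads
\begin{align*}
-\partial_t u^i-\tfrac12\Delta u^i-H^i(x,\nabla u^i,m)&=0,\\
\partial_t m^i-\tfrac12\Delta m^i+\nabla\cdot\big(m^i\nabla_zH^i(x,\nabla u^i,m)\big)&=0,\\
m^i(0,\cdot)=\mu_0,\qquad m^i(1,\cdot)&=\mu^i,\qquad i=1,\dots,n.
\end{align*}
The case $n=1$ and its variants are studied by Achdou, Camilli, and Capuzzo-Dolcetta \cite{ACCD}, Porretta \cite{Porretta}, Graber, M\'esz\'aros, Silva, and Tonon \cite{GMST}, Orrieri, Porretta, and Savar\'e \cite{OPS}, and Bayraktar, Ding, and Horikawa \cite{BDH}; see Hern\'andez and Tangpi \cite{HT} for the cooperative counterpart. Several species are considered by Chen \cite{Chen} and by Ringh, Haasler, Chen, and Karlsson \cite{RHCK}, where each species has its own control.

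A planner usually does not know the costs of an individual agent. She must then offer the same reward to all types. This adds the constraint $u^1(1,\cdot)=\dots=u^n(1,\cdot)$ and makes the system overdetermined. For instance, with quadratic costs and no interaction, the reward is a multiple of a Schr\"odinger potential \cite{Lsurvey}. The target of one type determines it up to a constant, and hence determines where all the other types go.

Ren, Tan, Touzi, and Yang \cite{RTTY} allow the reward to depend on the whole path of the agent. For one type, they describe all solutions, observe that there are many, and select one by minimizing the entropy. The objective of the present paper is to show that this freedom is enough to steer several hidden types at once, and to find exactly when.

Our main results concern costs of the form $L^i(b)+o(|b|^2)$, uniformly convex and semiconcave in the drift $b$. The lower order term may depend on the type, the path and the population (Assumption \ref{ass:cost}). Let $\gamma$ be the standard Gaussian measure, let $\Hb$ be the relative entropy, and set
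\begin{equation}\label{eq:E}
\Ec(\mu):=\sum_i\Hb(\mu^i|\gamma)+\sum_{i,j}\Hb(\mu^i|\mu^j).
\end{equation}
The condition $\Ec(\mu)<\infty$ is always necessary, and we determine when it is sufficient.
\begin{itemize}
\item For atomless $\mu_0$, it is sufficient if and only if none of the differences $L^i-L^j$, $i\neq j$, is $o(|b|^2)$ (Theorem \ref{thm:main}).
\item For finitely supported $\mu_0$, it is sufficient if and only if no $L^i$ dominates a convex combination of the others up to $o(|b|^2)$. Under this stronger condition $\mu_0$ can be arbitrary, and the planner can also prescribe the equilibrium utility of every type (Theorem \ref{thm:atom}).
\end{itemize}
In both cases the minimum entropy of a solution is comparable to $\Ec(\mu)$, up to an additive term depending on the second moment of $\mu_0$. The first sum in \eqref{eq:E} is already needed when types are observed. The second one is the cost of not observing them.

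By the representation in \cite{RTTY}, which goes back to Sannikov \cite{Sannikov} and Cvitani\'c, Possama\"i, and Touzi \cite{CPT}, a common reward means that $n$ continuation values agree at the final time. Alonso Alvarez, Ekren, and Huang \cite{AEH} treat this as a stochastic target constraint in a principal-agent problem with two types; see also Cvitani\'c, Wan, and Yang \cite{CWY} and Hern\'andez Santib\'a\~nez, Possama\"i, and Zhou \cite{HPZ}. These works optimize the utility of the principal. To our knowledge, the marginals compatible with the constraint have not been characterized.

We separate the types by short bursts of costly effort. This is the classical idea of an ordeal \cite{NZ}, combined with a standard screening menu \cite{Rochet}. Because of the noise, every type chooses every option with positive probability, so the main difficulty is to reach the targets exactly. In the atomless case, we first find a reward whose terminal laws are \emph{dominated} by a fixed multiple of the targets. The key step is a market clearing problem on path space, solved by welfare maximization as in Negishi \cite{Negishi}. We give this reward to a fraction of the population, using the initial position as a lottery \cite{DWW}, and repeat on what remains of the targets. Without a lottery, we instead cancel the differences between continuation values on a sequence of time windows accumulating at the horizon. The condition that this requires is an analogue for costs of the convex independence of beliefs in Cr\'emer and McLean \cite{CM}.

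Section \ref{sec:LQ} treats the linear quadratic setting, where the construction is explicit and covers a continuum of types. Section \ref{sec:atomless} deals with general costs and atomless initial distributions, and Section \ref{sec:atom} with arbitrary initial distributions.

\vspace{0.5em}

\noindent{\bf Notations}. Let $X$ be the canonical process on $\Omega=C([0,1],\R^d)$, with filtration $(\Fc_t)$. Throughout, $\mu_0$ is a probability measure on $\R^d$ with $M_0:=1+\int|x|^2\mu_0(dx)<\infty$, and $\P_0$ is the Wiener measure started from $\mu_0$. We write $\Hc(\P):=\Hb(\P|\P_0)$, and $\Pc$ for the set of laws $\P$ with $\P\circ X_0^{-1}=\mu_0$ and $\Hc(\P)<\infty$. Under $\P\in\Pc$ we have $dX_t=\beta^\P_tdt+dW^\P_t$ for a Brownian motion $W^\P$, and (see \cite{LGirsanov})
\begin{equation}\label{eq:girsanov}
\Hb(\Q|\P)=\frac12\E^\Q\int_0^1|\beta^\Q_t-\beta^\P_t|^2dt,\qquad \P,\Q\in\Pc,\quad\Q\ll\P.
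\end{equation}
A \emph{reward} is a Borel map $\xi:\Omega\to[-\infty,\infty)$ with $\E^\P[\xi^+]<\infty$ for all $\P\in\Pc$. The class $\Pc$ is larger than the one used for drift control in \cite{RTTY}. Together with the value $-\infty$, it allows for targets without full support.

We use the entropy inequality $\E^\Q[g]\le\Hb(\Q|\P)+\ln\E^\P[e^g]$. Let $\Nc(x,s)$ be the Gaussian law with mean $x$ and covariance $sI_d$. Taking for $g$ the logarithm of a ratio of Gaussian densities gives
\begin{equation}\label{eq:gauss}
\Hb\big(\nu|\Nc(x',s')\big)\le2\Hb\big(\nu|\Nc(x,s)\big)+\frac{2|x-x'|^2+d(s-s')}{s},\qquad \tfrac34s\le s'\le s.
\end{equation}

\section{Simultaneous planning: the linear quadratic setting}\label{sec:LQ}

\subsection{The game with a continuum of types}

Each agent has a hidden efficiency $\theta\in[\theta_0,\theta_1]\subset(0,\infty)$, distributed according to a law $\varrho$. Let $f$ be bounded, Borel and non-anticipative. Given a reward $\xi$ and a flow of measures $m$, type $\theta$ maximizes
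$$
\E^\P\Big[\xi-\int_0^1\Big(\frac1{2\theta}|\beta^\P_t|^2+f_t(X,m_t)\Big)dt\Big]=\E^\P[\zeta]-\frac1\theta\Hc(\P),
\qquad\zeta:=\xi-\int_0^1f_t(X,m_t)dt,
$$
over $\P\in\Pc$. We say that $\xi$ solves the planning problem for the targets $(\mu^\theta)$ if, for some $m$, every type has a finite value and an optimizer $\P^\theta$, with $\P^\theta\circ X_1^{-1}=\mu^\theta$ and $m_t=\int\P^\theta\circ X_t^{-1}\varrho(d\theta)$. By the Gibbs variational principle, such an optimizer satisfies
\begin{equation}\label{eq:gibbs}
\frac{d\P^\theta}{d\P_0}=\frac{e^{\theta\zeta}}{\E^{\P_0}[e^{\theta\zeta}|X_0]}.
\end{equation}
Conversely, if \eqref{eq:gibbs} has finite entropy and the logarithm of its denominator is integrable, then $\zeta$ is a reward and \eqref{eq:gibbs} is optimal, with finite value.

\subsection{A constructive solution}

\begin{Theorem}\label{thm:LQ}
{\rm(i)} Let $\mu_0$ be atomless, and let $\bar\mu$ be a probability measure dominated by a multiple of $\Nc(0,v)$ for some $v<1$. Let $h:\R\times\R^d\to(0,\infty)$ be Borel and bounded away from zero, with $\int h(\theta,y)\bar\mu(dy)=1$ for all $\theta$, and $\sup_y\|h(\cdot,y)\|_{C^s(\R)}<\infty$ for some $s>2$. Then the planning problem with targets $\mu^\theta=h(\theta,\cdot)\bar\mu$ has a solution.

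\noindent{\rm(ii)} If the planning problem has a solution, then $\theta\mapsto\mu^\theta(A)$ belongs to $W^{2,1}(\theta_0,\theta_1)$ for every Borel set $A$. In particular, {\rm(i)} fails for every $s<2$.
\end{Theorem}

\begin{proof}
(i) Let $\Gamma_N$ be the convolution in $\theta$ with the centered Gaussian of variance $N^{-2}$. We first find probability weights $\lambda_k$, numbers $N_k$, and uniformly bounded functions $q_k\ge0$ such that
\begin{equation}\label{eq:LP}
h=\sum_k\lambda_k\Gamma_{N_k}q_k,\qquad\int q_k(\cdot,y)\bar\mu(dy)=1,\qquad\sum_k\lambda_kN_k^2<\infty.
\end{equation}
Let $h_k$ be a standard smooth Fourier truncation of $h$, in $\theta$, to $[-2^k,2^k]$, so that $\|h-h_k\|_\infty\le C2^{-ks}$. For bounded $g$ with spectrum in this interval, set $T_Ng:=\sum_{r\ge0}(-2N^2)^{-r}\partial_\theta^{2r}g/r!$. Then $\Gamma_NT_Ng=g$, and Bernstein's inequality gives $\|T_Ng-g\|_\infty\le(e^{4^k/(2N^2)}-1)\|g\|_\infty$. Hence $g_k:=T_{2^k}(h_k-h_{k-1})$ satisfies $|g_k|\le C_12^{-ks}$.

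Choose $k_0$ such that $\lambda_*:=\sum_{k>k_0}C_12^{-ks}<\inf h_{k_0}$, and then $N_{k_0}$ such that $T_{N_{k_0}}h_{k_0}\ge\lambda_*$. Define
$$
\lambda_{k_0}:=1-\lambda_*,\quad q_{k_0}:=\frac{T_{N_{k_0}}h_{k_0}-\lambda_*}{1-\lambda_*},
\qquad
\lambda_k:=C_12^{-ks},\quad N_k:=2^k,\quad q_k:=1+\frac{g_k}{\lambda_k},\quad k>k_0.
$$
All the operators used fix constants and commute with integration in $y$. This proves \eqref{eq:LP}.

Split $\R^d$ into Borel sets $F_k$ with $\mu_0(F_k)=\lambda_k$. Under $\P_0$, the bridge $X_t-(1-t)X_0-tX_1$ is independent of $(X_0,X_1)$. Let $S$ and $U$ be independent functions of this bridge, respectively standard normal and uniform on $(0,1)$. On $\{X_0\in F_k\}$, set
$$
\zeta:=N_kS\quad\mbox{if}\quad U\le\eps(X_0)\,q_k(S/N_k,X_1)\frac{d\bar\mu}{d\Nc(X_0,1)}(X_1),\qquad\zeta:=-\infty\quad\mbox{otherwise}.
$$
Here $\eps(x):=e^{-C(1+|x|^2)}$, with $C$ so large that the threshold is at most one. This is possible because $v<1$.

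Given $X_0\in F_k$, the denominator in \eqref{eq:gibbs} equals $\eps(X_0)e^{\theta^2N_k^2/2}$. Under $\P^\theta$, the variable $S/N_k$ is Gaussian with mean $\theta$ and variance $N_k^{-2}$, and the law of $X_1$ given $S$ is $q_k(S/N_k,\cdot)\bar\mu$. The conditional entropy is $\theta^2N_k^2/2-\ln\eps(X_0)$. By \eqref{eq:LP}, $\P^\theta$ is optimal with finite value, and has terminal law $\mu^\theta$. It remains to define $m$ from these laws and to take $\xi:=\zeta+\int_0^1f_t(X,m_t)dt$.

(ii) Let $\P^\theta_x$ be the law \eqref{eq:gibbs} given $X_0=x$, and $B:=\{X_1\in A\}$. For $\theta_0<\theta<\theta_1$,
$$
\big|\partial^2_\theta\P^\theta_x(B)\big|=\Big|\E^{\P^\theta_x}\Big[\big(\1_B-\P^\theta_x(B)\big)\big(\zeta-\E^{\P^\theta_x}[\zeta]\big)^2\Big]\Big|\le\mathrm{Var}^{\P^\theta_x}(\zeta)=\partial_\theta\E^{\P^\theta_x}[\zeta].
$$
The integral of the last term against $d\theta\,\mu_0(dx)$ is $\E^{\P^{\theta_1}}[\zeta]-\E^{\P^{\theta_0}}[\zeta]<\infty$.
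\end{proof}

In this proof the agent reveals a noisy version $S/N_k$ of his type, and the initial position selects the precision. The next section keeps these two features, but has no explicit formula for the best responses.

\section{Simultaneous planning under an atomless initial distribution}\label{sec:atomless}

\subsection{Formulation of the planning problem}

There are now $n\ge2$ types. A flow is a measurable family $m=(m_t)$ of $n$-tuples of probability measures on $\R^d$, and $m^k\to m$ means weak convergence for each $t$. The cost $c^i_t(\omega,b,m_t)$ of type $i$ is Borel and non-anticipative.

\begin{Assumption}\label{ass:cost}
There are constants $0<\kappa\le1\le\Lambda$ and functions $L^i:\R^d\to\R$ such that:
\begin{enumerate}[{\rm(i)}]
\item $c^i-\frac\kappa2|b|^2$ and $\frac\Lambda2|b|^2-c^i$ are convex in $b$, and $c^i$, $\nabla_bc^i$ are bounded on $\{b=0\}$;
\item $c^i=L^i(b)+o(|b|^2)$ as $|b|\to\infty$, uniformly in the other variables;
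\item for each $t$, $c^i_t$ is weakly continuous in $m_t$, uniformly in $\omega$ and locally uniformly in $b$.
\end{enumerate}
\end{Assumption}

A typical example is $L^i(b-B^i_t(\omega,m_t))+f^i_t(\omega,m_t)$ with bounded $B^i$ and $f^i$, so the interaction may enter both the dynamics and the cost. From now on, $C$ denotes a constant depending only on $n$, $d$ and the costs.

We may take for $L^i$ the function $c^i$ frozen at one point, minus its affine part at $b=0$. Then $L^i$ satisfies (i), and $\frac\kappa2|b|^2\le L^i(b)\le\frac\Lambda2|b|^2$. For every $\eps>0$,
\begin{equation}\label{eq:cL}
|c^i-L^i(b)|\le\eps|b|^2+C_\eps,\qquad|\nabla_bc^i-\nabla L^i(b)|\le\eps|b|+C_\eps.
\end{equation}
The second bound follows from the first by Taylor's formula, as both gradients are $\Lambda$-Lipschitz. Set
$$
\Cc^i(m,\P):=\E^\P\int_0^1c^i_t(X,\beta^\P_t,m_t)dt,\qquad J^i(\xi,m,\P):=\E^\P[\xi]-\Cc^i(m,\P).
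$$

\begin{Definition}[Simultaneous MFG planning]
An equilibrium for a reward $\xi$ is a tuple $(\P^1,\dots,\P^n)\in\Pc^n$ such that each $\P^i$ maximizes $J^i(\xi,m,\cdot)$ over $\Pc$, with finite value, for the flow $m_t=(\P^j\circ X_t^{-1})_j$. We write $\xi\in\MFP(\mu_0,\mu)$ if some equilibrium satisfies $\P^i\circ X_1^{-1}=\mu^i$ for all $i$. The minimum entropy $\Sc(\mu_0,\mu)$ is the infimum of $\sum_i\Hc(\P^i)$ over all such rewards and equilibria, with $\inf\emptyset=\infty$.
\end{Definition}

\subsection{Characterization of the attainable targets}

\begin{Assumption}\label{ass:D}
For all $i\ne j$, $\limsup_{|b|\to\infty}|L^i(b)-L^j(b)|/|b|^2>0$.
\end{Assumption}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:cost} hold.
\begin{enumerate}[{\rm(i)}]
\item For all $\mu_0$ and $\mu$, we have $\Ec(\mu)\le C\big(M_0+\Sc(\mu_0,\mu)\big)$.
\item If $\mu_0$ is atomless and Assumption \ref{ass:D} holds, then $\Sc(\mu_0,\mu)\le C\big(M_0+\Ec(\mu)\big)$. Hence
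$$\MFP(\mu_0,\mu)\ne\emptyset\quad\Longleftrightarrow\quad\Ec(\mu)<\infty.$$
The reward can be chosen bounded above, and also real-valued if the targets have positive densities.
\item If Assumption \ref{ass:D} fails, then for every $\mu_0$ there is $\mu$ with $\Ec(\mu)<\infty$ and $\MFP(\mu_0,\mu)=\emptyset$.
\end{enumerate}
\end{Theorem}

We prove (i) and (iii) in this subsection, and (ii) in the next two. The proofs also use \emph{local problems}, which are posed on a subinterval $[s,t]$ and start from a fixed path on $[0,s]$. We keep the notations $\P_0,\Pc,\Hc,\Cc^i,J^i$ for them. Entropy and cost are additive under conditioning and concatenation, so optimizers can be built by dynamic programming. The optimizers that we concatenate are unique solutions of problems with Borel data. They are therefore universally measurable in the past \cite[Proposition 7.50]{BS}, and we take Borel versions.

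The next two lemmas hold for both global and local problems. We omit $i$ and $m$ when they are fixed.

\begin{Lemma}\label{lem:cost}
{\rm(i)} We have $\frac\kappa2\Hc-C\le\Cc\le2\Lambda\Hc+C$. If $m^k\to m$, then $\Cc(m^k,\cdot)\to\Cc(m,\cdot)$ uniformly on sets of bounded entropy.

\noindent{\rm(ii)} Let $\P=(1-\eps)\P'+\eps\P''$ with $\P',\P''\in\Pc$, and $\Delta:=(1-\eps)\Hb(\P'|\P)+\eps\Hb(\P''|\P)$. Then
\begin{equation}\label{eq:mix}
\kappa\Delta\le(1-\eps)\Cc(\P')+\eps\Cc(\P'')-\Cc(\P)\le\Lambda\Delta.
\end{equation}
{\rm(iii)} On sets of bounded entropy, $\Cc$ is lower semicontinuous for the weak $\L^1(\P_0)$-convergence of densities.
\end{Lemma}

\begin{proof}
(i) The bounds follow from Assumption \ref{ass:cost}(i). For the convergence, use Assumption \ref{ass:cost}(ii) where $|\beta^\P|$ is large, and Assumption \ref{ass:cost}(iii) with dominated convergence elsewhere.

(ii) The density process $D$ of $\P$ satisfies $dD=D\beta^\P\cdot dX$, so $(D,D\beta^\P)$ is affine in $\P$. Thus $\P\mapsto\E^{\P_0}\int D_t\varphi_t(\beta^\P_t)dt$ is convex whenever $\varphi_t$ is. It follows that $\Cc-\kappa\Hc$ and $\Lambda\Hc-\Cc$ are convex. This is \eqref{eq:mix}, since
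\begin{equation}\label{eq:mixH}
(1-\eps)\Hc(\P')+\eps\Hc(\P'')-\Hc(\P)=\Delta.
\end{equation}

(iii) By convexity, it suffices to consider $\P^k\to\P$ in total variation. By Doob's inequality, $D^k-D$ tends to zero uniformly in probability, and hence so does its quadratic variation. Along a subsequence, $\beta^{\P^k}\to\beta^\P$ almost everywhere on $\{D>0\}$. As $c$ is bounded below, Fatou's lemma applies.
\end{proof}

Inequality \eqref{eq:mix} says that $\Cc$ is strongly convex and smooth relative to the entropy, in the sense of \cite{LFN}. Consequently, the loss from a deviation is comparable to a relative entropy. This replaces formula \eqref{eq:gibbs}.

\begin{Lemma}\label{lem:regret}
A reward which is bounded above, with $J\not\equiv-\infty$, has a unique optimizer. Moreover, let $\xi$ be any reward with an optimizer $\Ph$ and a finite value $V$.
\begin{enumerate}[{\rm(i)}]
\item For all $\Q\in\Pc$, $V-J(\Q)\ge\kappa\Hb(\Q|\Ph)$.
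\item If $\Q\in\Pc$ has a bounded density with respect to $\Ph$, then $V-J(\Q)\le\Lambda\Hb(\Q|\Ph)$. In a local problem, every event $B$ therefore satisfies
\begin{equation}\label{eq:tail}
\Lambda\ln\Ph(B)\le\sup\{J(\Q):\Q\in\Pc,\ \Q(B)=1\}-V.
\end{equation}
\item Let $m^k\to m$ and $\xi_k\to\xi$, $\P_0$-a.s., where the $\xi_k$ are uniformly bounded above and $\inf_k\xi_k\in\L^1(\Ph)$. Then the values converge, and the optimizers converge in total variation.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\xi$ is bounded above, a maximizing sequence has bounded entropy. It is Cauchy in total variation, by \eqref{eq:mix} with $\eps=\frac12$ and Pinsker's inequality. Its limit is optimal by upper semicontinuity, and \eqref{eq:mix} gives uniqueness.

(i) With $\P^\eps:=(1-\eps)\Ph+\eps\Q$, \eqref{eq:mix} gives $V\ge J(\P^\eps)\ge(1-\eps)V+\eps J(\Q)+\kappa\eps\Hb(\Q|\P^\eps)$. Divide by $\eps$, let $\eps\to0$, and use the lower semicontinuity of the entropy.

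(ii) For small $\eps$, the law $\P':=(\Ph-\eps\Q)/(1-\eps)$ belongs to $\Pc$, and $\Hb(\P'|\Ph)=O(\eps^2)$. By \eqref{eq:mix},
$$\eps\big(V-J(\Q)\big)\le V-(1-\eps)J(\P')-\eps J(\Q)\le\Lambda\eps\Hb(\Q|\Ph)+O(\eps^2).$$
For \eqref{eq:tail}, take $\Q=\Ph(\cdot|B)$.

(iii) Let $J_k,V_k,\Ph_k$ refer to $(\xi_k,m^k)$. By dominated convergence, $J_k(\Ph)\to V$. Hence the $\Ph_k$ have bounded entropy and uniformly integrable densities. Along any subsequence where these converge weakly, to the density of $\P'$ say, we have $\E^{\Ph_k}[\xi_k\vee(-K)]\to\E^{\P'}[\xi\vee(-K)]$ for every $K$. With Lemma \ref{lem:cost}, this gives $\limsup V_k\le J(\P')\le V$. Thus $V_k\to V$, and $\kappa\Hb(\Ph|\Ph_k)\le V_k-J_k(\Ph)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(i)}]
Let $(\P^i)$ be an equilibrium with terminal laws $\mu$. Apply Lemma \ref{lem:regret}(i) to type $j$ deviating to $\P^i$, and to type $i$ deviating to $\P^j$. The reward cancels in the sum:
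\begin{equation}\label{eq:mutual}
\kappa\Hb(\P^i|\P^j)+\kappa\Hb(\P^j|\P^i)\le(\Cc^j-\Cc^i)(\P^i)+(\Cc^i-\Cc^j)(\P^j).
\end{equation}
Hence $\Hb(\mu^i|\mu^j)\le C(1+\Hc(\P^i)+\Hc(\P^j))$. Conditioning on $X_0$ and using \eqref{eq:gauss}, we also get $\Hb(\mu^i|\gamma)\le2\Hc(\P^i)+2M_0$.
\end{proof}

The next result contains Theorem \ref{thm:main}(iii). Its second case is used in Section \ref{sec:atom}.

\begin{Proposition}\label{prop:obstruction}
Let Assumption \ref{ass:cost} hold, and suppose that either
\begin{enumerate}[{\rm(a)}]
\item $L^j-L^i=o(|b|^2)$ for some $i\ne j$, or
\item $\mu_0$ has finite support, and $\sum_{j\ne i}\lambda_jL^j\le L^i+o(|b|^2)$ for some $i$ and some probability vector $(\lambda_j)_{j\ne i}$.
\end{enumerate}
Then $\MFP(\mu_0,\mu)=\emptyset$ for some $\mu$ with $\Ec(\mu)<\infty$.
\end{Proposition}

\begin{proof}
In case (a), put $\lambda_j=1$. By \eqref{eq:cL}, we have $\sum_j\lambda_j\Cc^j-\Cc^i\le\psi(\Hc)$ for all flows and starting points, where $\psi(z)=\inf_{\eps>0}(\eps z+C'_\eps)$ is nonnegative, concave and $o(z)$. In case (a), we can arrange that $|\Cc^j-\Cc^i|\le\psi(\Hc)$.

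The function $\phi(p):=p\,(1-\ln p+\psi(1/p))$ vanishes as $p\to0$. Choose disjoint sets $A_k$, $k\ge1$, with $p_k:=\gamma(A_k)>0$ and $\phi(p_k)\le4^{-k}$. Let $\nu$ be the probability measure whose $\gamma$-density equals $\exp(-2^{-k}/p_k)$ on $A_k$ and is constant elsewhere. This density is bounded, and $\Hb(\gamma|\nu)\le1$. So the targets $\mu^i:=\gamma$ and $\mu^j:=\nu$, $j\ne i$, satisfy $\Ec(\mu)<\infty$.

Suppose that an equilibrium reaches them. Let $\P^j_x$ be its laws given $X_0=x$, and set
$$S_x:=\sum_j\lambda_jJ^j(\P^j_x)-J^i(\P^i_x),\qquad B:=\{X_1\in A_k\},\qquad p(x):=\P^i_x(B),\qquad\Q_x:=\P^i_x(\cdot|B).$$
The inequalities of Lemma \ref{lem:regret} hold conditionally on $X_0$, as one sees by modifying the optimizer only on a Borel set of starting points. For almost every $x$ with $p(x)>0$, they give
\begin{equation}\label{eq:obs}
-\kappa\sum_j\lambda_j\ln\P^j_x(B)\le\kappa\sum_j\lambda_j\Hb(\Q_x|\P^j_x)\le S_x-\Lambda\ln p(x)+\psi\big(\Hc(\Q_x)\big).
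\end{equation}
By \eqref{eq:mixH}, $p(x)\Hc(\Q_x)\le\Hc(\P^i_x)+\ln2$. In case (a), $S_x\le(J^j-J^i)(\P^j_x)\le\psi(\Hc(\P^j_x))$. In case (b), $S$ is bounded.

Integrate \eqref{eq:obs} against $p(x)\mu_0(dx)$. Use the log-sum inequality on the left. On the right, use Jensen's inequality and $\psi(Kz)\le K\psi(z)$ for $K\ge1$. We obtain
$$\kappa2^{-k}=\kappa p_k\ln\frac{p_k}{\nu(A_k)}\le K\phi(p_k)\le K4^{-k},$$
where $K$ depends on the equilibrium but not on $k$. This is a contradiction.
\end{proof}

\subsection{A reward with dominated terminal distributions}

Let $\Ac\subset[\kappa/2,\Lambda/2]^n$ be the convex hull of the limit points of $(L^j(b)/|b|^2)_j$ as $|b|\to\infty$. It is compact. A convex set covered by finitely many hyperplanes lies in one of them, so Assumption \ref{ass:D} means that some $a\in\Ac$ has pairwise distinct coordinates.

For a local problem on $[0,\tau]$, define the price of an event $E$ for type $j$ by
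$$\pi^j(E):=\inf\{\Cc^j(\P):\P\in\Pc,\ \P(E)=1\}.$$

\begin{Lemma}\label{lem:test}
Let $a^1,\dots,a^n\in\Ac$, $u_1,\dots,u_n>0$ and $\eps>0$. There is $A_0$ with the following property. For all $A\ge A_0$ and $\tau\in(0,1]$, there are disjoint events $E^1,\dots,E^n$, depending only on $(X_t-X_0)_{t\le\tau}$, such that
$$|\pi^j(E^i)-Au_ia^i_j|\le\eps A$$
for all $i,j$, all starting points and all flows.
\end{Lemma}

\begin{proof}
By \eqref{eq:cL}, $(1-\eps')L^j-C_{\eps'}\le c^j\le(1+\eps')L^j+C_{\eps'}$ for every $\eps'>0$. It is therefore enough to consider $c^j=L^j$. Fix $i$, and write $u_ia^i$ as a finite combination of limit points with weights $p_r>0$. Choose vectors $b_r$ such that
$$\Big|\sum_rp_r\frac{L^j(b_r)}{|b_r|^2}-u_ia^i_j\Big|\le\frac\eps2\quad\mbox{for all }j,$$
and so large that the numbers $s_r:=p_rA/|b_r|^2$ have sum at most $\tau/2$. Take disjoint intervals $I_r\subset[\tau/2,\tau]$ of lengths $s_r$, and let $\Delta_rX$ be the increment of $X$ over $I_r$. Define $E^i$ by two conditions: $X_{\tau/2}-X_0$ lies in the $i$-th of $n$ disjoint sets of Wiener probability $1/n$, and $|\Delta_rX-s_rb_r|\le\sqrt{s_r}$ for all $r$.

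If $\P(E^i)=1$, the convexity of $L^j$ gives
$$\E^\P\int_{I_r}L^j(\beta^\P_t)dt\ge s_rL^j(b_r)+\nabla L^j(b_r)\cdot\E^\P[\Delta_rX-s_rb_r]\ge s_rL^j(b_r)-\Lambda\sqrt{p_rA}.$$
Conversely, the first condition can be met by conditioning, at cost at most $\Lambda\ln n$. On $I_r$, add the drift $b_r$ to a Brownian motion conditioned to have an increment of size at most $\sqrt{s_r}$. The total drift is $b_r+\alpha$, where $\E\int_{I_r}|\alpha_t|^2dt$ depends only on $d$. Its cost is at most $s_rL^j(b_r)+C(1+\sqrt{p_rA})$. Use no drift elsewhere. Hence $\pi^j(E^i)=\sum_rs_rL^j(b_r)+O(\sqrt A)$, uniformly in $\tau$.
\end{proof}

We must also control where an agent goes after choosing an option meant for another type. The next lemma provides a single reward under which all best responses are dominated by a given law. We say that $\Q_k\to\Q$ \emph{boundedly} if these measures are equivalent, $\ln(d\Q_k/d\Q)$ is uniformly bounded, and $\Q_k\to\Q$ in total variation.

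\begin{Lemma}\label{lem:pool}
In a local problem, one can associate with every flow $m$ and every $\Q\in\Pc$ a reward $\zeta\le\ln(n+1)$, finite $\Q$-a.s., whose optimizers $\Q^j$ and values $U^j$ satisfy
$$\Q^j\le(n+1)\Q,\qquad-C\big(1+\Hc(\Q)\big)\le U^j\le C,\qquad j=1,\dots,n.$$
If $m^k\to m$ and $\Q_k\to\Q$ boundedly, then $U^j_k\to U^j$, and $\Q^j_k\to\Q^j$ in total variation.
\end{Lemma}

\begin{proof}
(i) Introduce a fictitious type $0$, and minimize
$$\Hb(\Q^0|\Q)+\sum_{j=1}^n\Cc^j(\Q^j)\qquad\mbox{over probability measures with}\qquad\sum_{j=0}^n\Q^j=(n+1)\Q.$$
The feasible set is convex and weakly compact, and has bounded entropy. By Lemma \ref{lem:cost}, there is a unique minimizer. Let $q:=d\Q^0/d\Q\le n+1$. Set $\zeta:=\ln q$ on $\{d\Q/d\P_0>0\}$, and $\zeta:=-\infty$ elsewhere.

Replace every $\Q^j$ by $(1-\eps)\Q^j+\eps\Q$, and let $\eps\downarrow0$. By the convexity of $\Cc^j$ and monotone convergence of the difference quotients of $z\ln z$,
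$$0\le\E^\Q[(1-q)\ln q]+\sum_{j=1}^n\big(\Cc^j(\Q)-\Cc^j(\Q^j)\big).$$
Since $q\ln q$ is bounded, $\E^\Q[\zeta]\ge-C(1+\Hc(\Q))$. In particular $\zeta\in\L^1(\Q)$, and the bounds on $U^j$ follow.

(ii) We show that $\Q^j$ is optimal for type $j\ge1$. Suppose first that $\P\le K\Q^0$ for some $K$. For small $\eps$, we may add $\eps(\P-\Q^j)$ to $\Q^j$ and subtract it from $\Q^0$. As in (i), this gives
$$0\le\Cc^j(\P)-\Cc^j(\Q^j)+\E^{\Q^j}[\zeta]-\E^\P[\zeta],$$
that is, $J^j(\P)\le J^j(\Q^j)$.

Now let $\P$ be any law with $J^j(\P)>-\infty$. Then $\P\ll\Q^0$ and $\zeta\in\L^1(\P)$. Let $\P'$ be the law $\P$ conditioned on $\{d\P/d\Q^0\le K\}$, an event of probability $1-\eps$. As $\Cc^j\ge-C$, \eqref{eq:mix} gives
$$(1-\eps)\Cc^j(\P')\le\Cc^j(\P)+C\eps-\Lambda\big(\eps\ln\eps+(1-\eps)\ln(1-\eps)\big).$$
Hence $J^j(\P)\le\liminf_{K\to\infty}J^j(\P')\le J^j(\Q^j)$.

(iii) We have $\Q^0(\zeta\le-K)\le e^{-K}$. For $j\ge1$, \eqref{eq:tail} gives $\Lambda\ln\Q^j(\zeta\le-K)\le C-K-U^j$. Averaging over $j$, we get $\|\zeta\|_{\L^2(\Q)}\le C(1+\Hc(\Q))$.

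Consider a convergent sequence as in the statement, with $r_k:=d\Q_k/d\Q$. Then $(\zeta_k)$ is bounded in $\L^2(\Q)$, and $r_k\to1$ in $\L^2(\Q)$. For $j=0,\dots,n$,
$$\kappa\Hb(\Q^j_k|\Q^j)+\kappa\Hb(\Q^j|\Q^j_k)\le\int(\zeta_k-\zeta)\,d(\Q^j_k-\Q^j)+o(1).$$
For $j\ge1$, this follows from Lemmas \ref{lem:regret}(i) and \ref{lem:cost}(i). For $j=0$, it follows from $\ln(d\Q^0_k/d\Q^0)=\zeta_k-\zeta+\ln r_k$. By the constraint, the integrals add up to $(n+1)\E^\Q[(\zeta_k-\zeta)(r_k-1)]$, which tends to zero. So $\Q^j_k\to\Q^j$ in total variation for all $j$.

The case $j=0$ gives $\zeta_k\to\zeta$ in probability, hence in $\L^1(\Q)$. All the optimizers are dominated by a fixed multiple of $\Q$, so the values converge as well.
\end{proof}

\begin{Proposition}\label{prop:menu}
Let Assumptions \ref{ass:cost} and \ref{ass:D} hold. Consider a flow $m$, an integer $M\ge1$, a point $x$ with $|x|^2\le M$, and probability measures $\sigma^1,\dots,\sigma^n$ with $\Hb(\sigma^i|\gamma)\le M$. For the problem started from $x$, there is a reward $\xi_x\le\ln(n+1)$, with optimizers $\P^j_x$ and values $V^j_x$, such that:
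\begin{enumerate}[{\rm(a)}]
\item $\Hc(\P^j_x)+|V^j_x|\le CM$;
\item $\P^j_x\circ X_1^{-1}=\alpha^j+\tilde\alpha^j$, for nonnegative measures satisfying
$$\alpha^j\le(n+1)\sigma^j,\qquad\alpha^j(\R^d)\ge\tfrac12,\qquad\tilde\alpha^j\le(n+1)e^{-M}\sum_i\sigma^i;$$
\item for fixed $(x,M)$, $\P^j_x$ converges in total variation when $m$ converges and the $\sigma^i$ converge boundedly;
\item $\xi_x$ is a.s.\ finite if every $\sigma^i$ is equivalent to $\gamma$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Take $a\in\Ac$ with distinct coordinates, and let $\delta:=\frac12\min_{i\ne j}(a_i-a_j)^2$. Apply Lemma \ref{lem:test} with
$$a^i=a,\qquad u_i=\Lambda-a_i,\qquad\eps=\delta/4,\qquad A=A_1M,\qquad\tau=1/A,$$
where $A_1\ge A_0\vee4$ will be fixed below. Let $E^0$ be the complement of $\bigcup_{i\ge1}E^i$, and $\sigma^0:=\sigma^1$. Define $G:=-Aa_i^2/2$ on $E^i$ for $i\ge1$, and $G:=-A\Lambda^2$ on $E^0$.

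For a past in $E^i$, let $\Q$ be the Wiener measure on $[\tau,1]$, reweighted by a function of $X_1$ so that $X_1\sim\sigma^i$. By \eqref{eq:gauss}, $\Hc(\Q)\le2M+2|X_\tau|^2+d$. Let $\zeta$ and $U^j$ be given by Lemma \ref{lem:pool}, and set $\xi_x:=G+\zeta$. This gives (d). On $[0,\tau]$, type $j$ faces the reward $G+U^j$, where
\begin{equation}\label{eq:U}
-C(M+|X_\tau|^2)\le U^j\le C.
\end{equation}
This problem has a unique optimizer by Lemma \ref{lem:regret}, and $\P^j_x$ is its concatenation with $\Q^j$.

Put $v_j:=a_j^2/2-\Lambda a_j$. Then
$$-\tfrac12a_i^2-u_ia_j=v_j-\tfrac12(a_i-a_j)^2,\qquad-\Lambda^2\le v_j-\delta.$$
So a law carried by $E^i$, with $i\in\{0,\dots,n\}\setminus\{j\}$, gives type $j$ at most $A(v_j-\delta+\eps)+C$. On the other hand, a law carried by $E^j$ with cost at most $\pi^j(E^j)+1$ has entropy at most $CA$. Since $\tau=1/A$, it satisfies $\E|X_\tau|^2\le CM$. Therefore $V^j_x\ge A(v_j-\eps)-CM$. These constants do not depend on $A_1$. By \eqref{eq:tail},
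$$\Lambda\ln\P^j_x(E^i)\le CM-\tfrac12\delta A_1M,\qquad i\ne j.$$
Fix $A_1$ so large that $\P^j_x(E^j)\ge1-e^{-M}$.

Let $\alpha^j$ and $\tilde\alpha^j$ be the contributions of $E^j$ and of its complement to the terminal law. Then (b) follows from $\Q^j\le(n+1)\Q$. Assertion (a) follows from $V^j_x\ge-CM$ and $\xi_x\le\ln(n+1)$. Finally, $G$ and the events $E^i$ depend only on $M$. Hence (c) follows from Lemma \ref{lem:pool} on $[\tau,1]$, and from \eqref{eq:U} and Lemma \ref{lem:regret}(iii) on $[0,\tau]$.
\end{proof}

\subsection{Existence of a solution to the planning problem}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(ii)}]
Assume that $\Ec(\mu)<\infty$. The targets are then equivalent to each other and have densities $h^i:=d\mu^i/d\gamma$. The flow $m$ is fixed in the first three steps.

\medskip\noindent\emph{Step 1: levels.} On the set where the densities are positive, define the nonnegative integers
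$$\ell^i:=\Big\lceil\ln\max\Big\{h^i,\frac{h^i}{h^1},\dots,\frac{h^i}{h^n}\Big\}\Big\rceil,$$
and put $\ell^i:=0$ elsewhere. Then
\begin{equation}\label{eq:level}
e^{-\ell^i}\mu^i\le\mu^j\quad\mbox{for all }j,\qquad\int\ell^id\mu^i\le C+\Ec(\mu).
\end{equation}
For $l\in\N=\{0,1,\dots\}$, let $\chi^i_l:=e^{-2|l-\ell^i|}/\sum_{l'\in\N}e^{-2|l'-\ell^i|}$. This is a positive partition of unity. The denominator is at least one, so
\begin{equation}\label{eq:chi}
\chi^i_lh^i\le e^l,\qquad\sum_le^{-l}\chi^i_l\le3e^{-\ell^i},\qquad\sum_l|l-\ell^i|\chi^i_l\le1.
\end{equation}

\noindent\emph{Step 2: exhaustion of the targets.} Let $\eta:=[2(n+1)(3n+1)]^{-1}$ and $\lambda_k:=\eta(1-\eta)^k$. Split $[0,1)$ into consecutive intervals $I_k$ of lengths $\lambda_k$, $k\in\N$. As $\mu_0$ is atomless, some Borel map $u:\R^d\to[0,1)$ sends it to the Lebesgue measure.

We define the reward on $\{u(X_0)\in I_k\}$ by induction on $k$. Start with $\rho^i_0:=\mu^i$, and suppose that we have probability measures $\rho^i_k$ with
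\begin{equation}\label{eq:rho}
2^{-k}\mu^i\le\rho^i_k\le2^k\mu^i.
\end{equation}
Set
$$w^i_{k,l}:=\int\chi^i_l\,d\rho^i_k,\qquad\sigma^i_{k,l}:=\frac{\chi^i_l\,\rho^i_k}{w^i_{k,l}}.$$
Following a fixed enumeration of $\N^n$, split $I_k$ into consecutive intervals $I_{k,\mathbf l}$ of lengths $\lambda_k\prod_iw^i_{k,l_i}$, where $\mathbf l=(l_1,\dots,l_n)$. If $u(x)\in I_{k,\mathbf l}$, apply Proposition \ref{prop:menu} with $\sigma^i=\sigma^i_{k,l_i}$ and
$$M(x):=\Big\lceil1+|x|^2+2k+\sum_i\big(l_i-\ln w^i_{0,l_i}\big)\Big\rceil.$$
This is allowed, because \eqref{eq:chi} and \eqref{eq:rho} give $\sigma^i\le e^{M(x)}\gamma$.

Let $\nu^j_k$ be the average of $\P^j_x\circ X_1^{-1}$ under $\mu_0(\cdot|u\in I_k)$. By Proposition \ref{prop:menu}(b) and \eqref{eq:level}--\eqref{eq:rho},
$$\nu^j_k\le(n+1)\Big(\rho^j_k+\sum_i\sum_le^{-2k-l}\chi^i_l\rho^i_k\Big)\le(n+1)(1+3n)\rho^j_k=\frac{\rho^j_k}{2\eta}.$$
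Hence $\rho^j_{k+1}:=(\rho^j_k-\eta\nu^j_k)/(1-\eta)$ is a probability measure between $\rho^j_k/2$ and $2\rho^j_k$. This completes the induction. For every $N$, we have $\mu^j=\sum_{k<N}\lambda_k\nu^j_k+(1-\eta)^N\rho^j_N$, and so
\begin{equation}\label{eq:exact}
\sum_k\lambda_k\nu^j_k=\mu^j.
\end{equation}
Thus $\P^j[m]:=\int\P^j_x\,\mu_0(dx)$ has terminal law exactly $\mu^j$. We set $\xi[m]:=\xi_{X_0}$.

\medskip\noindent\emph{Step 3: entropy bound.} Let $\bar l^j_k:=\sum_ll\,w^j_{k,l}$. If $u(x)\in I_{k,\mathbf l}$, Proposition \ref{prop:menu}(b) gives
$$\E^{\P^j_x}[\ell^j(X_1)]\ge\int\ell^jd\alpha^j\ge\frac{l_j}2-(n+1)\int|l_j-\ell^j|\,d\sigma^j_{k,l_j}.$$
Averaging and using \eqref{eq:chi}, we get $\int\ell^jd\nu^j_k\ge\frac12\bar l^j_k-(n+1)$. By \eqref{eq:exact} and \eqref{eq:level}, it follows that $\sum_k\lambda_k\bar l^j_k\le C(1+\Ec(\mu))$. Moreover, \eqref{eq:rho} and a comparison with the geometric distribution give
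$$-\sum_lw^j_{k,l}\ln w^j_{0,l}\le k-\sum_lw^j_{k,l}\ln w^j_{k,l}\le k+\bar l^j_k+1.$$
Therefore $\int Md\mu_0\le C(M_0+\Ec(\mu))$. By Proposition \ref{prop:menu}(a),
\begin{equation}\label{eq:bound}
\sum_j\Hc(\P^j[m])\le C\big(M_0+\Ec(\mu)\big),
\end{equation}
and $\P^j[m]$ maximizes $J^j(\xi[m],m,\cdot)$, with finite value.

\medskip\noindent\emph{Step 4: equilibrium.} We claim that $m\mapsto\P^j[m]$ is sequentially continuous in total variation. Take a convergent sequence of flows, and suppose that the measures $\rho^i_k$ converge in total variation along it. This is trivial for $k=0$. Then the weights $w^i_{k,l}$ converge, and the $\sigma^i_{k,l}$ converge boundedly by \eqref{eq:rho}. For almost every $x$ with $u(x)\in I_k$, the label $\mathbf l$ is eventually constant, and hence so is $M(x)$. By Proposition \ref{prop:menu}(c), $\P^j_x$ converges. So do $\nu^j_k$ and $\rho^j_{k+1}$. The claim follows by induction and dominated convergence.

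The tuples in $\Pc^n$ which satisfy the bound \eqref{eq:bound} form a convex set, compact and metrizable for weak convergence. Map such a tuple to $(\P^j[m])_j$, where $m$ is its flow of marginals. By the Schauder--Tychonoff theorem this map has a fixed point, and then $\xi[m]\in\MFP(\mu_0,\mu)$. This reward is at most $\ln(n+1)$. If the targets have positive densities, it is finite $\P_0$-a.s.\ by Proposition \ref{prop:menu}(d), and we modify it on a null set.
\end{proof}

\section{Simultaneous planning under an arbitrary initial distribution}\label{sec:atom}

\subsection{Characterization of the attainable targets}

By Proposition \ref{prop:obstruction}(b), Theorem \ref{thm:main}(ii) fails for a Dirac mass $\mu_0$ and the costs $|b|^2/(2\theta_i)$. Without a lottery, each type must be better than the others at something.

\begin{Assumption}\label{ass:I}
For every $i$ and every probability vector $(\lambda_j)_{j\ne i}$,
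$$\limsup_{|b|\to\infty}\frac{1}{|b|^2}\Big(\sum_{j\ne i}\lambda_jL^j(b)-L^i(b)\Big)>0.$$
\end{Assumption}

By the minimax theorem, this means that there are $\delta>0$ and $a^1,\dots,a^n\in\Ac$ with
\begin{equation}\label{eq:adv}
a^i_j\ge a^i_i+\delta,\qquad j\ne i.
\end{equation}
An example is $L^i(b)=|b|^2-\frac12(b\cdot v_i)^2$, for pairwise non-parallel unit vectors $v_i$.

\begin{Theorem}\label{thm:atom}
Let Assumption \ref{ass:cost} hold.
\begin{enumerate}[{\rm(i)}]
\item Let Assumption \ref{ass:I} hold, $\Ec(\mu)<\infty$ and $y\in\R^n$. For every $\mu_0$, there is a reward with an equilibrium $(\P^i)$ in which type $i$ has terminal law $\mu^i$ and value $y^i$, and
$$\sum_i\Hc(\P^i)\le C\big(M_0+\Ec(\mu)+|y|\big).$$
In particular, $\MFP(\mu_0,\mu)\neq\emptyset$ if and only if $\Ec(\mu)<\infty$.
\item If Assumption \ref{ass:I} fails and $\mu_0$ has finite support, then $\MFP(\mu_0,\mu)=\emptyset$ for some $\mu$ with $\Ec(\mu)<\infty$.
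\end{enumerate}
\end{Theorem}

Part (ii) is Proposition \ref{prop:obstruction}(b). In part (i), $y$ may be the vector of reservation utilities, so that no type receives an information rent. The proof uses the processes
$$Y^i_t(\P):=\int_0^tc^i_s(X,\beta^\P_s,m_s)ds+\int_0^t\nabla_bc^i_s(X,\beta^\P_s,m_s)\cdot(dX_s-\beta^\P_sds),\qquad\P\in\Pc.$$
The next lemma is the representation of \cite{RTTY}, adapted to laws of finite entropy.

\begin{Lemma}\label{lem:rep}
{\rm(i)} Let $\P\in\Pc$ and $y\in\R$. Let $\xi=y+Y^i_1(\P)$ on $\{d\P/d\P_0>0\}$, and $\xi=-\infty$ elsewhere. Then $\xi$ is a reward, and $\P$ is optimal for type $i$, with value $y$.

\noindent{\rm(ii)} In a local problem, let $\xi$ be bounded, with optimizer $\P$ and value $V$ for type $i$. Then $\P$ is equivalent to $\P_0$, and $\xi-V$ is a.s.\ the terminal value of $Y^i(\P)$.
\end{Lemma}

\begin{proof}
(i) Let $\Q\in\Pc$ with $\Q\ll\P$, and $Z:=\nabla_bc^i(\beta^\P)-\nabla_bc^i(\beta^\Q)$. Since $c^i$ is convex with a $\Lambda$-Lipschitz gradient,
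$$Y^i_1(\P)-\int_0^1c^i_t(\beta^\Q_t)dt\le\int_0^1\nabla_bc^i_t(\beta^\Q_t)\cdot dW^\Q_t+N,\qquad N:=\int_0^1Z_t\cdot dW^\Q_t-\frac1{2\Lambda}\int_0^1|Z_t|^2dt.$$
The first stochastic integral is square integrable, and $\E^\Q[e^{N/\Lambda}]\le1$. Hence $\E^\Q[\xi^+]<\infty$ and $J^i(\Q)\le y$, with equality for $\Q=\P$. For any other $\Q\in\Pc$, conditioning on $\{d\P/d\P_0>0\}$ shows that $\E^\Q[\xi^+]<\infty$, and then $J^i(\Q)=-\infty$.

(ii) The equivalence follows from Lemma \ref{lem:regret}(i) with $\Q=\P_0$. Let $Y$ be the terminal value of $Y^i(\P)$, and $\Q:=(1+\eps g)\P$, with $g$ bounded and centered. By (i), $\P$ is optimal for both $\xi$ and $Y$. Lemma \ref{lem:regret} then gives $|\E^\Q[\xi-V-Y]|\le\Lambda\Hb(\Q|\P)=O(\eps^2)$. Thus $\xi-V-Y$ is centered and orthogonal to every such $g$.
\end{proof}

\subsection{Existence of a solution to the planning problem}

For the leading costs, we first show that any vector of values can be delivered in an arbitrarily short time, with an effort proportional to its size.

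\begin{Lemma}\label{lem:absorb}
Let Assumption \ref{ass:I} hold, and consider the costs $c^j=L^j$. For all $\tau\in(0,1]$ and $v\in\R^n$, there is a bounded reward on $[0,\tau]$, depending only on the increments of $X$ and measurably on $v$, under which type $j$ has value $v_j$. Its optimizers satisfy
\begin{equation}\label{eq:energy}
\E^{\P^i}\int_0^\tau|\beta^{\P^j}_t|^2dt\le C|v|\qquad\mbox{for all }i,j.
\end{equation}
\end{Lemma}

\begin{proof}
Here $\kappa\Hc\le\Cc^j\le\Lambda\Hc$. By \eqref{eq:girsanov} and \eqref{eq:mutual}, it is enough to prove that $\Hc(\P^j)\le C|v|$ for all $j$.

(i) We first treat a basis vector $v=\mathbf e_i$. Apply Lemma \ref{lem:test} to the vectors in \eqref{eq:adv}, with all $u_k=1$, $\eps=\delta/8$, and a constant $A\ge A_0\vee8\Lambda\delta^{-1}\ln(n+1)$. For $z\in[-\delta/2,\delta/2]^n$, consider the reward equal to $A(a^k_k+z_k)$ on $E^k$, and to $-A\delta$ on the remaining event $E^0$. Let $V(z)$ be its vector of values, a Lipschitz function of $z$.

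Laws carried by $E^j$ show that $V^j(z)\ge A(z_j-\eps)$. By \eqref{eq:adv}, a law carried by any one of $E^0,\dots,E^n$ gives type $j$ at most $A(z_j+\eps)$. One of these events has probability at least $1/(n+1)$ under the optimizer. So \eqref{eq:tail} gives $V^j(z)\le A(z_j+\eps)+\Lambda\ln(n+1)$.

It follows that $|V(z)/A-z|_\infty\le\delta/4$, and $z\mapsto z-(V(z)-\mathbf e_i)/A$ maps the cube into itself. By Brouwer's theorem, there is a reward $G$ with values $\mathbf e_i$. Since $|G|\le C$, its optimizers have entropy at most $C$, independently of $\tau$.

(ii) Let $v=s\mathbf e_i$ with $s\in[0,1]$. Place $G$ on $[\tau/2,\tau]$, and use the reward $\1_{B_p}G$, where $B_p$ is the event that the first coordinate of $X_{\tau/2}-X_0$ is below its Wiener $p$-quantile. A type $j\ne i$ has value zero, uses no drift before $\tau/2$, and has entropy at most $Cp$.

On $[0,\tau/2]$, type $i$ faces the reward $\1_{B_p}$. Its value is continuous in $p$ by Lemma \ref{lem:regret}(iii), is at least $p$, and runs from $0$ to $1$. Take the least $p$ for which it equals $s$, so that $p\le s$. By the nonnegativity of the value and the entropy inequality, the optimizer $\P$ on $[0,\tau/2]$ satisfies
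$$\kappa\Hc(\P)\le\P(B_p),\qquad\frac2\kappa\P(B_p)\le\Hc(\P)+e^{2/\kappa}p.$$
Thus $\Hc(\P)+\P(B_p)\le Cp$, and the total entropy of type $i$ is at most $Cs$.

(iii) In general, write $v-(\min_jv_j)(1,\dots,1)$ as a finite sum of vectors $s\mathbf e_i$, with $s\in[0,1]$ and total weight at most $2n|v|$. Place the corresponding rewards on consecutive subintervals, and add them to the constant $\min_jv_j$. The values and the entropies add up. This uses only countably many rewards $G$, and $p$ is a monotone function of $s$, so the construction is measurable in $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atom}{\rm(i)}]
\emph{Step 1: reference laws.} Let $\Q^j$ be the mixture of Brownian bridges with $(X_0,X_1)\sim\mu_0\otimes\mu^j$. Writing $\Hb_t$ for the entropy on $\Fc_t$, set
$$\Phi(t):=t+\sum_i\Hb_t(\Q^i|\P_0)+\sum_{i,j}\Hb_t(\Q^i|\Q^j).$$
This function is increasing, and $\Phi(1)\le C(M_0+\Ec(\mu))$ by \eqref{eq:gauss}. Choose times $0=t_0<t_1<\dots$, tending to $1$, such that $\eta_k:=\Phi(t_{k+1})-\Phi(t_k)\le4^{-k}$ for $k\ge1$.

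Under $\Q^j$, the law $K^j_k$ of $X_{t_{k+1}}$ given $\Fc_{t_k}$ depends only on $(X_0,X_{t_k})$ and has a positive density. With $\Delta_k:=t_{k+1}-t_k$, the chain rule gives
\begin{equation}\label{eq:kernel}
\Delta_k+\E^{\Q^i}\Big[\Hb\big(K^i_k|\Nc(X_{t_k},\Delta_k)\big)+\Hb(K^i_k|K^j_k)\Big]\le\eta_k.
\end{equation}

\noindent\emph{Step 2: induction.} Suppose that the laws $\P^j$ are defined on $\Fc_{t_k}$, are equivalent to $\P_0$ there, and give $(X_0,X_{t_k})$ the same law as $\Q^j$. They determine the flow $m_t:=(\P^j\circ X_t^{-1})_j$ and the processes $Y^j:=y^j+Y^j(\P^j)$ up to time $t_k$. Define
$$D_k:=(Y^j_{t_k}-Y^1_{t_k})_j,\qquad\delta_k:=\max_i\E^{\P^i}|D_k|,$$
and suppose that $\delta_k<\infty$. All this holds for $k=0$, with $\delta_0\le C|y|$.

Let $s_k:=t_k+\tau_k$, where $0<\tau_k\le\Delta_k/4$ will be chosen below. We extend $\P^j$ in two stages.
\begin{itemize}
\item On $[t_k,s_k]$, it is the optimizer for the cost $L^j$ under the reward $G_k$ of Lemma \ref{lem:absorb}, with $v=D_k$.
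\item On $[s_k,t_{k+1}]$, it is the Wiener measure reweighted by a function of the endpoint, so that $X_{t_{k+1}}\sim K^j_k$.
\end{itemize}
The extension is equivalent to $\P_0$ and gives $(X_0,X_{t_{k+1}})$ the required law. Write $\beta^j:=\beta^{\P^j}$.

In the first stage, \eqref{eq:energy} gives $\E^{\P^i}\int_{t_k}^{s_k}|\beta^j_t|^2dt\le C\delta_k$, whatever $\tau_k$ is. By Lemma \ref{lem:rep}(ii), applied to the costs $L^j$,
\begin{equation}\label{eq:cancel}
Y^j_{s_k}=Y^j_{t_k}+G_k-D^j_k+R^j_k=Y^1_{t_k}+G_k+R^j_k,
\end{equation}
where
$$R^j_k:=\int_{t_k}^{s_k}(c^j_t-L^j)(\beta^j_t)dt+\int_{t_k}^{s_k}\nabla_b(c^j_t-L^j)(\beta^j_t)\cdot(dX_t-\beta^j_tdt).$$
By \eqref{eq:cL}, the It\^o isometry and the Cauchy--Schwarz inequality,
$$\E^{\P^i}|R^j_k|\le C(\eps+C_\eps\sqrt{\tau_k})(1+\delta_k)\quad\mbox{for every }\eps>0.$$
This is at most $2^{-k}$ if $\eps$, and then $\tau_k$, are small enough.

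In the second stage, we use $\E^{\P^i}|X_{s_k}-X_{t_k}|^2\le C\tau_k(1+\delta_k)$. Together with \eqref{eq:girsanov}, \eqref{eq:gauss} and \eqref{eq:kernel}, this gives
$$\E^{\P^i}\int_{s_k}^{t_{k+1}}\big(|\beta^i_t|^2+|\beta^i_t-\beta^j_t|^2\big)dt\le C\eta_k+C(1+\delta_k)\frac{\tau_k}{\Delta_k}.$$
Decrease $\tau_k$ so that the last term is at most $\eta_k$. Then $\E^{\P^i}|Y^j_{t_{k+1}}-Y^j_{s_k}|\le C(\eta_k+\sqrt{\eta_k})$. In the last expression of \eqref{eq:cancel}, only $R^j_k$ depends on $j$. Hence
\begin{equation}\label{eq:delta}
\delta_{k+1}\le C\big(2^{-k}+\eta_k+\sqrt{\eta_k}\big),
\end{equation}
which completes the induction.

\medskip\noindent\emph{Step 3: passage to the limit.} By the energy bounds of Step 2 and \eqref{eq:delta},
$$\sup_k\big(\Hb_{t_k}(\P^i|\P_0)+\Hb_{t_k}(\P^i|\P^j)\big)\le C\sum_k(\delta_k+\eta_k)\le C\big(M_0+\Ec(\mu)+|y|\big).$$
The density martingales are therefore uniformly integrable. The laws $\P^i$ extend to elements of $\Pc$ satisfying the same bounds, so they are equivalent to each other. By the continuity of paths, $\P^i\circ X_1^{-1}=\Q^i\circ X_1^{-1}=\mu^i$.

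Under these laws the processes $Y^j$ are continuous on $[0,1]$. Since $\delta_k\to0$, we get $Y^1_1=\dots=Y^n_1$ almost surely. Let $\xi$ be this common value on $\{d\P^1/d\P_0>0\}$, and $-\infty$ elsewhere. By Lemma \ref{lem:rep}(i), each $\P^j$ maximizes $J^j(\xi,m,\cdot)$, with value $y^j$. As $m$ is the flow of marginals of $(\P^j)$, this is an equilibrium. The necessity of $\Ec(\mu)<\infty$ is Theorem \ref{thm:main}(i).
\end{proof}

\begin{Remark}{\rm
As in \cite{RTTY}, the targets are reached in some equilibrium, and we do not claim that it is unique. Nor do we claim that the infimum $\Sc(\mu_0,\mu)$ is attained. A continuum of types with non-quadratic costs, and the control of the diffusion coefficient, are not covered by our results.}
\end{Remark}

\end{document}
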